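# Sign descent and the value of side information for regression aligned with an unknown covariance graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of a linear model with highly correlated features can still be estimated if they are *aligned* with the covariance graph, so that correlated features carry similar weights. The graph total variation method of Li et al. (2020) exploits alignment through penalties built from an estimated covariance matrix. Its guarantees assume side information that makes every row of this estimate accurate in $\ell_1$ norm. This work asks how much side information the problem itself requires.

At bounded signal-to-noise ratio it requires none. Under perfect alignment, thresholded sign gradient descent on the unpenalized squared loss has prediction error of order $\mathrm{Var}(y)\,k\log p/n$ for every covariance matrix, where $k$ is the sum of the reciprocal degrees of the active features. With $m$ unlabeled samples, signal strength $B$, noise level $\sigma$ and misalignment $\delta$, we show that the minimax prediction error in high dimensions is
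$$\frac{\sigma^2k\log p}{n}+\frac{\sigma Bk\log p}{\sqrt{n(n+m)}}+\sigma\delta\sqrt{\frac{k\log p}{n}}$$
up to constants, whenever this quantity is below $\sigma^2$. The rate is attained in polynomial time. If the degrees are comparable, the middle term can be removed.

## 1. Introduction

Most guarantees for high-dimensional regression require weakly correlated features, a requirement that often fails in genomics, imaging and climate science. We consider the model
$$y=X\beta^*+\epsilon, \tag{1}$$
where the rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma)$ and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. The matrix $\Sigma$ is unknown and may be singular.

Li et al. (2020) regard $\Sigma$ as a signed weighted graph on the features and assume that $\beta^*$ varies little along its edges. Their graph total variation (GTV) estimator penalizes variation along an estimated graph $\hat\Sigma$. For block designs its error is governed by the number of active blocks, which may be far smaller than $\|\beta^*\|_0$.

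Their Assumption 2.3 requires $\max_j\sum_l|\hat\Sigma_{jl}-\Sigma_{jl}|$ to be at most a quarter of the smallest weighted degree, and they use side information, such as unlabeled samples, to meet it. This is expensive for dense graphs. For matrices with $\Delta$ nonzero entries per row, constant accuracy in this norm takes about $\Delta^2$ samples (Cai and Zhou, 2012). It is therefore natural to ask whether one must learn the graph in order to benefit from alignment with it.

### 1.1 Motivating example: Perfect alignment

For $t\ge0$ define, coordinatewise,
$$\mathrm{sgn}_t(x)=\mathrm{sign}(x)\,\mathbb 1\{|x|>t\},\qquad \mathrm{soft}_t(x)=\mathrm{sign}(x)(|x|-t)_+ .$$
Let $d_j=\sum_{l=1}^p|\Sigma_{jl}|$ be the *degree* of feature $j$. Suppose that $\beta_j^*=\mathrm{sign}(\Sigma_{jl})\beta_l^*$ whenever $\Sigma_{jl}\ne0$. Then the covariance of feature $j$ with the response is $d_j\beta_j^*$. To recover $\beta^*$ we seem to need the degrees, each of which may be a sum of many undetectably small terms.

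Consider instead the following process in the population. Start from zero, and move every coefficient at unit speed in the direction of its covariance with the current residual. At time $t$ the part of $\beta^*$ that remains to be fitted is $\mathrm{soft}_t(\beta^*)$. This vector is again perfectly aligned, so the residual covariance of feature $j$ is $d_j\,\mathrm{soft}_t(\beta_j^*)$. Its sign does not depend on $d_j$, and coefficient $j$ stops exactly at $\beta_j^*$. The process recovers $\beta^*$ without using the graph, even if $\Sigma$ is singular. We show that it is stable under noise, sampling error and misalignment.

### 1.2 Problem formulation and proposed estimator

Write $\|v\|_A^2=v^\top Av$ for a positive semi-definite matrix $A$, and let $\|A\|_{1,1}$ be its largest absolute row sum. Let $D=\mathrm{diag}(d_1,\dots,d_p)$, let $\Gamma$ be the weighted edge incidence matrix of the covariance graph of $\Sigma$, and let $L=\Gamma^\top\Gamma$ be its Laplacian. Thus
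$$\|\Gamma\beta\|_2^2=\sum_{j<l}|\Sigma_{jl}|\big(\beta_j-\mathrm{sign}(\Sigma_{jl})\beta_l\big)^2,\qquad \Sigma+L=D. \tag{2}$$
Li et al. use the second identity to precondition the design. Here it appears only in the analysis.

Side information consists of $m\ge0$ further independent draws from $\mathcal N(0,\Sigma)$, without responses. Put $N=n+m$. Let $G_n=X^\top X/n$, and let $G_N$ be the corresponding matrix for all $N$ rows. The case $m=\infty$ means that $\Sigma$ is known and $G_N=\Sigma$.

**Sign descent.** Given a nonzero positive semi-definite matrix $G$, a vector $x$ in its range and a threshold $\lambda>0$, start from $u=0$ and repeat
$$u\leftarrow u+h\,\mathrm{sgn}_\lambda(x-Gu),\qquad h=\frac{\lambda}{4\|G\|_{1,1}}, \tag{3}$$
until $\|x-Gu\|_\infty\le\lambda$. Denote the output by $\mathrm{SD}(G,x,\lambda)$. Our basic estimator is
$$\hat\beta_{\rm SD}=\mathrm{SD}(G_n,\,X^\top y/n,\,\lambda). \tag{4}$$

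**Alternating estimator.** To use side information, we alternate sign descent with a LASSO centered at the current estimate,
$$\Lambda(u)\in\arg\min_\gamma\ \frac1{2n}\|y-X\gamma\|_2^2+\nu\|\gamma-u\|_1 .$$
Given a final threshold $\lambda_J$, put $\lambda_i=2^{J-i}\lambda_J$ and
$$u^0=0,\qquad u^i=\mathrm{SD}\big(G_N,\,G_N\Lambda(u^{i-1}),\,\lambda_i\big)\quad(1\le i\le J),\qquad \hat\beta_{\rm alt}=\Lambda(u^J). \tag{5}$$
The two steps have complementary effects:

- The LASSO step uses the responses to turn a small $\ell_1$ error into a small prediction error.
- The sign descent step refits the fitted values on all $N$ rows. Under alignment, it turns a small prediction error into a small $\ell_1$ error.

### 1.3 Contributions

*This paper determines the value of unlabeled side information for regression aligned with the covariance graph.* We prove the following.

- A fast rate for sign descent on every covariance matrix, with no side information and no eigenvalue condition (Theorem 1).
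- Matching upper and lower bounds on the minimax prediction error as a function of $m$ (Theorems 2 and 3).
- For graphs with comparable degrees, a mean-squared error bound that needs no side information even at high signal-to-noise ratio (Theorem 4).
- A perfectly aligned example in which sign descent has error $O(\log n/n)$, while the LASSO, ridge regression and the Elastic Net have error at least of order $n^{-1/2}$ for all tuning parameters (Proposition 1).

Section 1.4 reviews related work. Section 2 states the results and applies them to specific graphs, and Section 3 concludes. All proofs are in the Appendix.

### 1.4 Prior work

Existing bounds under alignment take a graph, or an accurate estimate of it, as input. This applies to GTV, to the Smooth-LASSO (Hebiri and van de Geer, 2011) and to the Generalized Elastic Net (Tran et al., 2022). Tran et al. identify the estimation of $\Sigma$ as a gap in the theory of GTV, and work with an observed graph instead.

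Methods that use no graph have fast rates under additional structure. The Cluster Representative LASSO (Bühlmann et al., 2013) relies on a good clustering. The error bounds of Figueiredo and Nowak (2016) for the Ordered Weighted LASSO concern groups of identical columns. Bing et al. (2021) assume a factor model. Dalalyan et al. (2017) obtain fast rates for the LASSO when all columns lie very close to the span of a few. Kelner et al. (2023, 2024) allow certain ill-conditioned designs, with bounds that grow with $\|\beta^*\|_0$. For arbitrary unknown $\Sigma$, the best previous polynomial-time guarantee we know of is the slow rate $\sigma\|\beta^*\|_1\sqrt{\log p/n}$ of the LASSO. Under perfect alignment and with $B=\sigma=1$, it gives $\sqrt{k\log p/n}$, the square root of our rate.

Iteration (3) combines familiar ingredients. Sign gradient descent has been studied as an optimizer by Bernstein et al. (2018) and by Balles et al. (2020), who relate its speed to the absolute entries of the Hessian. Friedman and Popescu (2004) threshold the gradient, and forward stagewise regression (Efron et al., 2004) takes sign steps in one coordinate at a time. To our knowledge, the connection between sign steps and the covariance Laplacian is new. Our proof adapts the classical comparison of two trajectories of a monotone evolution equation (Brezis, 1973). The centered LASSO is used in transfer learning (Bastani, 2021), and geometrically decreasing thresholds appear in Ndaoud (2020).

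Unlabeled data in linear regression have been studied for the LASSO (Bellec et al., 2018), under misspecification (Azriel et al., 2022) and with missing covariates (Risebrow and Berrett, 2026). In our setting the model is correct and fully observed. Unlabeled data can help because alignment ties $\beta^*$ to $\Sigma$.

## 2. Assumptions and Main Results

Throughout, $p\ge3$, $\sigma>0$ and $\tau=\sigma\sqrt{\log p/n}$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

**Assumption 2.1.** $0<\Sigma_{jj}\le1$ for all $j$.

*Remark 2.1.* This is only a normalization, since multiplying all features by a common constant preserves alignment.

**Definition 2.1** (Effective sparsity). For $\beta\in\mathbb R^p$, let
$$k(\beta)=\sum_{j:\,\beta_j\ne0}\frac1{d_j}.$$

*Remark 2.2.* For standardized features $k(\beta)\le\|\beta\|_0$, and a block of identical features contributes at most one. The quantity is a weighted version of the Caro–Wei sum of graph theory, and of the spread of Willerton (2015).

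**Assumption 2.2.** For some $k\ge1$, $\delta\ge0$ and $B>0$,
$$k(\beta^*)\le k,\qquad \|\Gamma\beta^*\|_2\le\delta,\qquad \|\beta^*\|_\Sigma\le B.$$

We write $\Theta(k,\delta,B)$ for the set of pairs $(\Sigma,\beta^*)$ that satisfy both assumptions.

**Theorem 1.** *Suppose Assumptions 2.1 and 2.2 hold and $n\ge k\log p$. With probability at least $1-C/p$, simultaneously for all*
$$\lambda\ge C(\sigma+B+\delta)\sqrt{\frac{\log p}{n}},$$
*the estimator (4) satisfies*
$$\frac1n\|X(\hat\beta_{\rm SD}-\beta^*)\|_2^2+\lambda\|\hat\beta_{\rm SD}-\beta^*\|_1\le8k\lambda^2+3\delta^2$$
*and $\|\hat\beta_{\rm SD}-\beta^*\|_\Sigma^2\le C(k\lambda^2+\delta^2)$.*

*Remark 2.3.* Each response has variance $\mathrm{Var}(y)=\sigma^2+\|\beta^*\|_\Sigma^2$. If $\delta^2\le\mathrm{Var}(y)$ and $n\ge C\log p$, we may therefore take $\lambda=C\|y\|_2\sqrt{\log p}/n$, which involves no unknown parameter. The prediction error is then at most $C(\mathrm{Var}(y)\,k\log p/n+\delta^2)$.

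Theorem 1 follows from a deterministic oracle inequality. In it the algorithm sees only $G$, while $k(\beta)$ and $\Gamma$ refer to $\Sigma$. The two matrices need to be close only along a single curve.

**Lemma 1.** *Iteration (3) stops after at most $3\|G\|_{1,1}\,x^\top G^\dagger x/\lambda^2$ steps. Suppose that $\beta,\gamma\in\mathbb R^p$ satisfy*
$$\sup_{t\ge0}\big\|x-G\gamma+(G-\Sigma)\,\mathrm{soft}_t(\beta)\big\|_\infty\le\lambda/4. \tag{6}$$
*Then $u=\mathrm{SD}(G,x,\lambda)$ satisfies*
$$\|u-\gamma\|_G^2+\lambda\|u-\beta\|_1\le\|\beta-\gamma\|_G^2+8\lambda^2k(\beta)+3\|\Gamma\beta\|_2^2 .$$

We now turn to the optimal dependence on $B$, $\delta$ and $m$. Define
$$R=k\tau+kB\sqrt{\frac{\log p}{N}}+\sqrt k\,\delta,\qquad 
\psi=\tau R=\frac{\sigma^2k\log p}{n}+\frac{\sigma Bk\log p}{\sqrt{nN}}+\sigma\delta\sqrt{\frac{k\log p}{n}}. \tag{7}$$

**Theorem 2.** *There are absolute constants $C_0,C_1$ for which the following holds. Suppose Assumptions 2.1 and 2.2 hold and $n\ge Ck\log p$. In (5), take $\nu=2C_0\tau$, $\lambda_J=C_1R/k$, and the least $J\ge1$ with $\lambda_0\ge B$. Then with probability at least $1-C/p$,*
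$$\|\hat\beta_{\rm alt}-\beta^*\|_1\le CR,\qquad \|\hat\beta_{\rm alt}-\beta^*\|_\Sigma^2\le C\psi\Big(1+\frac{\psi}{\sigma^2}\Big).$$
*For finite $m$ we have $J=O(\log N)$, and on the same event each call to (3) takes $O(pN)$ steps.*

**Theorem 3.** *Suppose $k\ge2$, $n\ge k\log p$, $p\ge\max(n^3,C)$ and $\sigma\le B\le\sigma p/n$. Then for all $\delta\ge0$ and $0\le m\le\infty$,*
$$\inf_{\hat\beta}\ \sup_{\Theta(k,\delta,B)}\mathbb P\Big(\|\hat\beta-\beta^*\|_\Sigma^2\ge c\min(\psi,\sigma^2)\Big)\ge\frac12,$$
*where the infimum is over all estimators based on the labeled and unlabeled samples.*

In the common range of the two theorems, $\psi$ is thus the minimax rate whenever $\psi\le\sigma^2$. The construction behind its middle term uses features of very different degrees. The next result shows that this is essential. It also bounds the squared $\ell_2$ error, which is the loss studied by Li et al.

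**Theorem 4.** *Suppose $d\le d_j\le\kappa d$ for all $j$, and $\|\beta^*\|_0\le s$ for an integer $s\in[d,p]$. Suppose Assumptions 2.1 and 2.2 hold with $k=s/d$. There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. If $1\le J\le p$ and $n\ge C_\kappa Jk\log p$, then a polynomial-time estimator that uses only $(X,y)$ and $(s,d,\kappa,J)$ satisfies*
$$d\,\|\hat\beta-\beta^*\|_2^2\le C_\kappa\Big(\frac{\sigma^2k\log p}{n}+\delta^2+e^{-J/\kappa}B^2\Big)$$
*with probability at least $1-C/p$.*

*Remark 2.4.* The estimator is defined in Appendix F. For $J=\lceil\kappa\log(2+nB^2/\sigma^2)\rceil$ the last term is negligible. The estimate is $s$-sparse, so its $\ell_1$ error is then at most $C_\kappa(k\tau+\sqrt k\delta)$. By (13) below, one LASSO step now gives the bound of Theorem 2 with the middle term of $\psi$ deleted.

### 2.1 Discussion of main results

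**Role of $m$.** If $B/\sigma$ is bounded, the minimax rate is the same for $m=0$ as for known $\Sigma$. Now let $B/\sigma$ be large, $\delta=0$ and $k\log p=o(n)$. Then $m$ of order $nB^2/\sigma^2$ is necessary and sufficient to reach the rate for known $\Sigma$. This sample size does not depend on the number of edges.

**Role of the degrees.** In Theorem 3, active features of small degree are weakly correlated with a very large active block. The block forces their coefficients to be nonzero, but neither the responses nor the sample covariances reveal which features they are. When degrees are comparable, the signal-to-noise ratio enters only through a logarithm in the sample size condition.

**Scope.** Our optimality statements concern the whole class $\Theta(k,\delta,B)$, and a particular known graph may permit a better rate. For the chain and lattice examples of Li et al., $k\asymp\|\beta^*\|_0$ and their bounds are stronger than ours. Those graphs have a bounded number of edges per node, so $O(\log p)$ samples already suffice to estimate them. Li et al. also measure misalignment by $\|L\beta^*\|_\infty$, $\|\Gamma\beta^*\|_0$ and $\|\Gamma\beta^*\|_1$. For the true graph these vanish exactly when $\|\Gamma\beta^*\|_2$ does, but otherwise neither set of bounds implies the other.

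### 2.2 Specific covariance graph structures

In this section sign descent uses the smallest threshold allowed by Theorem 1.

#### 2.2.1 Block covariance graph

Let $\Sigma$ have unit diagonal and consist of blocks of size $b$, with correlation $r\in(0,1]$ inside each block. The partition is unknown. Let $\beta^*$ be constant on blocks and nonzero on $K_1\ge1$ of them. Every degree equals $1+r(b-1)\ge rb$, so $k(\beta^*)\le K_1/r$, $\delta=0$ and $\kappa=1$. Theorems 1 and 4 give the following.

**Corollary 1.** *If $n\ge K_1\log p/r$, then with probability at least $1-C/p$,*
$$\|\hat\beta_{\rm SD}-\beta^*\|_\Sigma^2\le C(\sigma^2+B^2)\frac{K_1\log p}{rn}.$$
*If $J=\lceil\log(2+nB^2/\sigma^2)\rceil\le p$ and $n\ge CJK_1\log p/r$, then with the same probability the estimator of Theorem 4 satisfies*
$$b\,\|\hat\beta-\beta^*\|_2^2\le C\frac{\sigma^2K_1\log p}{r^2n}.$$

The last left-hand side is the mean-squared error in the normalization $\Sigma_{jj}=1/b$ of Li et al. For fixed $r$, the bound equals the one they obtain with $\hat\Sigma=\Sigma$. The corollary also covers $r=n^{-3/4}$, where every correlation is far below its sampling error. For bounded $B$ and $\sigma$, the prediction error is then $O(K_1n^{-1/4}\log p)$ whatever the block size.

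#### 2.2.2 Banded covariance graph

Let $\Sigma_{jl}=(1-|j-l|/b)_+$ for an integer $b\le p$. This graph has no clusters, and $b/2\le d_j\le b$. Let $\sigma=1$ and $\beta_j^*=f(j/s)/\sqrt{sb}$, where $b\le s\le p$ and $f$ is 1-Lipschitz and vanishes outside $[0,1]$. We may take $B=1$ and $k=2s/b$. The edges that meet the support have total weight at most $sb$, so we may take $\delta=b/s$.

For $n\ge k\log p$, Theorem 1 gives
$$\|\hat\beta_{\rm SD}-\beta^*\|_\Sigma^2\le C\Big(\frac sb\cdot\frac{\log p}{n}+\frac{b^2}{s^2}\Big).$$
When $s/b\asymp(n/\log p)^{1/3}$, this is of order $(\log p/n)^{2/3}$. The estimator does not need to know the order of the features.

#### 2.2.3 One-factor covariance graph

Let $p$ be even, $n=p^2$ and $\sigma=1$. Let $\Sigma=\frac12I+aa^\top$, where half the entries of $a$ equal $1/4$ and the rest equal $1/2$, and let $\beta^*=\mathbf 1/p$. This pair lies in $\Theta(16,0,1)$, so sign descent has prediction error $O(\log n/n)$. The grouping effect of the Elastic Net (Zou and Hastie, 2005) does not achieve this.

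**Proposition 1.** *In this model, with probability tending to one as $p\to\infty$, the following holds for all $\alpha_1,\alpha_2\ge0$. Every minimizer $\hat\beta$ of*
$$\frac1{2n}\|y-X\beta\|_2^2+\alpha_1\|\beta\|_1+\frac{\alpha_2}2\|\beta\|_2^2$$
*satisfies $\|\hat\beta-\beta^*\|_\Sigma^2\ge c/\sqrt n$.*

## 3. Conclusion

Alignment with the covariance graph can be exploited without estimating the graph. Soft thresholding preserves alignment, and the sign of a residual covariance does not depend on the unknown degree, so sign descent follows an approximately aligned path on its own. In the minimax sense, unlabeled data improve the rate only when the signal-to-noise ratio is high and the degrees are unbalanced.

We have not determined the minimax rate when $\psi>\sigma^2$, or whether the factor $J$ in the sample size condition of Theorem 4 is necessary. The practical performance of sign descent also remains to be studied.

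## Appendix A. Concentration bounds

**Lemma 2.** *Suppose Assumption 2.1 holds and $n\ge\log p$. Fix $w\in\mathbb R^p$. For an absolute constant $C_0\ge1$, each of the following holds with probability at least $1-2p^{-5}$:*

*(i) $\|(G_n-\Sigma)w\|_\infty\le C_0\|w\|_\Sigma\sqrt{\log p/n}$;*

*(ii) $\|X^\top\epsilon/n\|_\infty\le C_0\tau$;*

*(iii) $\big|\|v\|_{G_n}-\|v\|_\Sigma\big|\le C_0\|v\|_1\sqrt{\log p/n}$ for all $v\in\mathbb R^p$.*

*Proof.* Each coordinate in (i) and (ii) is a centered average of products of two Gaussian variables. Both claims follow from Bernstein's inequality and a union bound.

For (iii) we use the matrix deviation inequality of Liaw et al. (2017). If $W$ is an $n\times p$ standard Gaussian matrix, $g\sim\mathcal N(0,I_p)$ and $T\subset\mathbb R^p$ is bounded and symmetric, then with probability at least $1-2e^{-t^2}$,
$$\sup_{x\in T}\big|\|Wx\|_2-\sqrt n\|x\|_2\big|\le C\Big(\mathbb E\sup_{x\in T}g^\top x+t\sup_{x\in T}\|x\|_2\Big).$$
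Take $X=W\Sigma^{1/2}$, $T=\{\Sigma^{1/2}v:\|v\|_1\le1\}$ and $t^2=5\log p$. The expectation is at most $\sqrt{2\log(2p)}$, and $T$ lies in the unit ball. Homogeneity gives (iii). ∎

By (2) we have $\Sigma\preceq D$ and $L\preceq D$. Under Assumption 2.2 it follows that
$$\|\mathrm{soft}_t(\beta^*)\|_\Sigma\le\|\beta^*\|_D\le B+\delta,\qquad \|\beta^*\|_1\le\sqrt k\,\|\beta^*\|_D\le\sqrt k(B+\delta). \tag{8}$$
The curve $t\mapsto\mathrm{soft}_t(\beta^*)$ is deterministic and piecewise linear, with at most $p$ nonzero vertices. Applying (i) at these vertices gives, with probability at least $1-2p^{-4}$,
$$\sup_{t\ge0}\|(G_n-\Sigma)\,\mathrm{soft}_t(\beta^*)\|_\infty\le C_0(B+\delta)\sqrt{\log p/n}. \tag{9}$$
Statements (iii) and (9) also hold with $N$ in place of $n$.

## Appendix B. Proof of Lemma 1

**Termination.** Let $F(u)=\frac12u^\top Gu-x^\top u$, so that $F(0)=0$ and $F\ge-\frac12x^\top G^\dagger x$. A step in the direction $g=\mathrm{sgn}_\lambda(x-Gu)\neq0$ decreases $F$ by at least
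$$h\lambda\|g\|_1-\tfrac12h^2\|G\|_{1,1}\|g\|_1\ge\frac{7\lambda^2}{32\|G\|_{1,1}}.$$
This gives the bound on the number of steps.

**Two trajectories.** Let $u_{(i)}$ be the $i$th iterate, held constant after termination. For $t\in[ih,(i+1)h)$ put
$$g(t)=\mathrm{sgn}_\lambda(x-Gu_{(i)}),\qquad u(t)=u_{(i)}+(t-ih)g(t).$$
Define $w(t)=\mathrm{soft}_t(\beta)$, $z(t)=\mathrm{sgn}_t(\beta)$ and $e(t)=\gamma-u(t)-w(t)$. The functions $u,w,e$ are continuous and piecewise linear. Except at finitely many times, $\dot w=-z$ and $\dot e=z-g$.

Let $\zeta(t)$ be the vector inside the norm in (6), and put $q(t)=x-Gu(t)-\zeta(t)$. Then $Ge=q-\Sigma w$. Using $\Sigma+L=D$, the function $V=\frac12\|e\|_G^2+\frac12w^\top Lw$ satisfies
$$\dot V=(z-g)^\top(q-\Sigma w)-z^\top Lw=(z-g)^\top q+g^\top\Sigma w-z^\top Dw. \tag{10}$$

**Bounding the derivative.** By (6) and the choice of $h$, the vector $q(t)$ differs from $x-Gu_{(i)}$ by at most $\lambda/2$ in each coordinate. Hence $g_jq_j\ge\lambda/2$ if $g_j\ne0$, and $|q_j|\le3\lambda/2$ if $g_j=0$. If $g_j\ne0$, we also have $z_j-g_j=-g_j|z_j-g_j|$. With $I(t)=\{j:g_j=0,\ z_j\ne0\}$, these facts give
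$$(z-g)^\top q\le-\frac\lambda2\|z-g\|_1+2\lambda|I|.$$
Next put $a_j(t)=\sum_l|\Sigma_{jl}||w_l(t)|$. Then $g^\top\Sigma w\le\sum_{j\notin I}a_j$, and by symmetry $z^\top Dw=\sum_ld_l|w_l|=\sum_ja_j$. Substituting in (10),
$$\dot V+\frac\lambda2\|z-g\|_1\le\sum_{j\in I}(2\lambda-a_j)\le\sum_{j:\,|\beta_j|>t}(2\lambda-a_j)_+. \tag{11}$$

**Integration.** Since $|w_l|\ge|\beta_l|-t$,
$$a_j(t)\ge|(\Sigma\beta)_j|-d_jt\ge d_j(|\beta_j|-t)-|(L\beta)_j|.$$
Therefore
$$\int_0^{|\beta_j|}(2\lambda-a_j)_+\,dt\le\frac{(2\lambda+|(L\beta)_j|)^2}{2d_j}\le\frac{4\lambda^2+(L\beta)_j^2}{d_j}. \tag{12}$$
The eigenvalues of $D^{-1/2}LD^{-1/2}$ lie in $[0,1]$, so $\sum_j(L\beta)_j^2/d_j\le\beta^\top L\beta$.

At time zero, $V=\frac12\|\gamma-\beta\|_G^2+\frac12\beta^\top L\beta$. For large $t$, $V=\frac12\|\gamma-u\|_G^2$, where $u$ is the output. Moreover $\int_0^\infty(z-g)\,dt=\beta-u$. Integrating (11), and summing (12) over the support of $\beta$, we obtain
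$$\frac12\|\gamma-u\|_G^2+\frac\lambda2\|u-\beta\|_1\le\frac12\|\gamma-\beta\|_G^2+4\lambda^2k(\beta)+\frac32\beta^\top L\beta .$$
Multiplying by two proves the lemma. ∎

## Appendix C. Proof of Theorem 1

Work on the event where (9) and Lemma 2(ii),(iii) hold. Apply Lemma 1 with $G=G_n$, $x=X^\top y/n$ and $\gamma=\beta=\beta^*$. Here $x-G\gamma=X^\top\epsilon/n$, so (6) holds for every $\lambda\ge4C_0(\sigma+B+\delta)\sqrt{\log p/n}$. This gives the first bound.

Let $v=\hat\beta_{\rm SD}-\beta^*$ and $E=8k\lambda^2+3\delta^2$. By Lemma 2(iii),
$$\|v\|_\Sigma^2\le2E+2C_0^2\,\frac{\log p}{n}\cdot\frac{E^2}{\lambda^2}.$$
Since $n\ge k\log p$ and $\lambda^2\ge\delta^2\log p/n$, we have $E\log p/(n\lambda^2)\le11$. The second bound follows. ∎

## Appendix D. Proof of Theorem 2

Work on the event where Lemma 2(ii) holds, Lemma 2(iii) holds for $G_n$ and $G_N$, and (9) holds for $G_N$. The rest of the argument is deterministic, so the data can be reused in every round.

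**The LASSO step.** Let $u$ be arbitrary, $\varrho=\|u-\beta^*\|_1$ and $v=\Lambda(u)-\beta^*$. Comparing the objective at $\Lambda(u)$ and at $\beta^*$ gives
$$\tfrac12\|v\|_{G_n}^2\le\tfrac\nu2\|v\|_1+\nu\varrho-\nu(\|v\|_1-\varrho).$$
Hence $\|v\|_{G_n}^2+\nu\|v\|_1\le4\nu\varrho$. By Lemma 2(iii), for an absolute constant $C_2$,
$$\|v\|_1\le4\varrho,\qquad \max\big(\|v\|_\Sigma^2,\|v\|_{G_N}^2\big)\le C_2\Big(\tau\varrho+\frac{\varrho^2\log p}{n}\Big). \tag{13}$$

**Induction.** Take $C_1=\max(48C_2,4C_0)$, and suppose $n\ge\max(1,1152C_2)\,k\log p$. For every $i\le J$,
$$\lambda_i\ge C_1\big(\tau+B\sqrt{\log p/N}+\delta/\sqrt k\big). \tag{14}$$
We claim that $\|u^i-\beta^*\|_1\le12k\lambda_i$. For $i=0$ this follows from (8), (14) and $\lambda_0\ge B$.

Suppose the claim holds for $i-1$, and let $\gamma=\Lambda(u^{i-1})$. Then (13) with $\varrho\le24k\lambda_i$ gives
$$\|\gamma-\beta^*\|_{G_N}^2\le C_2\Big(\frac{24\tau}{\lambda_i}+\frac{576k\log p}{n}\Big)k\lambda_i^2\le k\lambda_i^2 .$$
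Apply Lemma 1 with $G=G_N$, $x=G_N\gamma$ and $\beta=\beta^*$. Condition (6) follows from (9) and (14), because $\delta\sqrt{\log p/N}\le\delta/\sqrt k$. We obtain
$$\lambda_i\|u^i-\beta^*\|_1\le k\lambda_i^2+8k\lambda_i^2+3\delta^2\le12k\lambda_i^2,$$
which proves the claim. Both error bounds now follow from (13) with $\varrho\le12C_1R$.

**Running time.** By (14), $J=O(\log N)$. By Lemma 2(iii) and (8), $\|G_N\|_{1,1}\le Cp$ and
$$\|\gamma\|_{G_N}\le C(B+\delta)+\sqrt k\lambda_i\le C\sqrt N\lambda_i .$$
Lemma 1 then bounds the number of steps by $CpN$. ∎

## Appendix E. Proof of Theorem 3

We use Fano's method, as in Raskutti et al. (2011). Put $\eta=1/20$, $a=\eta\tau$ and $\bar M=n/\log p\ge k$. Note that $\tau^2\bar M=\sigma^2$.

**A packing.** Let $1\le M\le\bar M$ and $P\ge p/(2n)$ be integers. Take $M$ disjoint groups in $\{1,\dots,P\}$, each of size $Q=\lfloor P/M\rfloor\ge p^{1/3}/4$. Consider the $Q^M$ sets that consist of one element from each group. At most $2^MQ^{M/2}$ of them differ from a given one in at most $M/2$ groups. For large $p$, greedy selection therefore gives a family $\mathcal A$ with
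$$\log|\mathcal A|\ge\tfrac17M\log p,\qquad M\le|A\triangle A'|\le2M\quad\text{for distinct }A,A'\in\mathcal A.$$
Suppose that laws indexed by $\mathcal A$ have pairwise Kullback–Leibler divergences at most $3\eta^2M\log p$. By Fano's inequality, for large $p$, every rule for identifying $A$ then fails with probability at least $1/2$ for some $A$.

**First and third terms.** Let
$$b=\max\Big\{1,\Big\lfloor\min\Big(\frac{\delta}{\sqrt k\,\tau},\frac{\bar M}{k}\Big)\Big\rfloor\Big\},\qquad M=\lfloor k\rfloor b\le\bar M.$$
Let the features form $P=\lfloor p/b\rfloor$ independent blocks, each consisting of $b$ copies of a standard normal variable. Any remaining features are independent standard normals. Let $\beta_A$ equal $a$ on the first feature of each block in $A$, and zero elsewhere. Then
$$k(\beta_A)=M/b\le k,\qquad \|\Gamma\beta_A\|_2^2=Ma^2(b-1)\le\delta^2,\qquad \|\beta_A\|_\Sigma^2=Ma^2\le B^2 .$$
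The covariance does not depend on $A$. For any $m\le\infty$, the divergences are therefore $na^2|A\triangle A'|/(2\sigma^2)\le\eta^2M\log p$.

Since $\|\beta_A-\beta_{A'}\|_\Sigma^2\ge a^2M$, every estimator has loss at least $a^2M/4$ with probability at least $1/2$ for some $A$. By the choice of $b$,
$$a^2M\ge c\max\{k\tau^2,\ \min(\sqrt k\,\delta\tau,\sigma^2)\}. \tag{15}$$

**Second term.** This term equals $k\tau^2x$, where $x=(B/\sigma)\sqrt{n/N}$. If $x\le8$, it is covered by (15). Otherwise let
$$r=\eta\sqrt{\log p/N},\qquad b=\lfloor B/(2a)\rfloor,\qquad M=\lfloor\min(kx/8,\bar M)\rfloor .$$
The conditions on $B$ give $B/(4a)\le b\le p/2$ for large $p$. Thus $rb\ge x/4$. Also $r^2M\le\eta^2$.

Let $P=p-b$, and let $\xi_0,\xi_1,\dots,\xi_P$ be independent standard normals. Under hypothesis $A$, the features are $\xi_1,\dots,\xi_P$ together with $b$ copies of
$$Z=r\sum_{j\in A}\xi_j+\sqrt{1-r^2M}\,\xi_0 .$$
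Call their covariance $\Sigma_A$. Let $\beta_A$ equal $a$ on $A$ and on the copies of $Z$, and zero elsewhere. Its support is a connected component of the covariance graph with positive edge weights, so $\Gamma\beta_A=0$. Moreover,
$$k(\beta_A)\le1+\frac{M}{1+rb}\le1+\frac k2\le k,\qquad \|\beta_A\|_{\Sigma_A}\le ab+a\sqrt M\le B.$$

The law of $\xi=(\xi_1,\dots,\xi_P)$ does not depend on $A$. Given $\xi$, the variable $Z$ is normal with mean $r\sum_{j\in A}\xi_j$ and variance $1-r^2M$. Given $(\xi,Z)$, the response is normal with mean $abZ+a\sum_{j\in A}\xi_j$ and variance $\sigma^2$. By the chain rule, the divergence between $A$ and $A'$ is
$$|A\triangle A'|\Big(\frac{Nr^2}{2(1-r^2M)}+\frac{na^2}{2\sigma^2}\Big)\le3\eta^2M\log p .$$

The covariance matrix of $(\xi,Z)$ has smallest eigenvalue $1-r\sqrt M\ge1/2$. If $\hat\theta$ denotes the coefficients that $\hat\beta$ assigns to $\xi$, it follows that
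$$\|\hat\beta-\beta_A\|_{\Sigma_A}^2\ge\tfrac12\|\hat\theta-a\mathbf 1_A\|_2^2 .$$
Apply Fano's inequality to the rule that selects the vector $a\mathbf 1_A$ nearest to $\hat\theta$. For some $A$, with probability at least $1/2$, the loss is at least
$$a^2M/8\ge c\min(k\tau^2x,\sigma^2).$$
The larger of this bound and (15) is at least $c\min(\psi,\sigma^2)$. ∎

## Appendix F. Proof of Theorem 4

Write $\beta=\beta^*$ and $S=\mathrm{supp}(\beta)$. Let $\theta\in(0,1/(36\kappa)]$ be a constant depending only on $\kappa$, to be fixed at the end. In this appendix, $O(\cdot)$ and $\lesssim$ hide constants that depend on $\kappa$ but not on $\theta$.

### F.1 The estimator

Every vector can be written as $a=\int_0^\infty\mathrm{sgn}_t(a)\,dt$. For a sample covariance matrix $H$, we estimate $\Sigma a$ by
$$M_H(a)=\int_0^\infty\mathrm{soft}_{\theta d}\big(H\,\mathrm{sgn}_t(a)\big)\,dt .$$
The integrand takes at most $p$ nonzero values, so this is a finite sum.

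Let $(X_1,y_1)$ be the first $n_1=\lceil n/2\rceil$ observations. From the remaining rows form $2J$ disjoint batches of size $\lfloor(n-n_1)/(2J)\rfloor$. We run $J$ rounds of the following variant of iterative hard thresholding (Blumensath and Davies, 2009), starting from $\gamma=0$. Each round uses the sample covariance matrices $H,H'$ of two new batches.

1. Compute $g=X_1^\top(y_1-X_1\gamma)/n_1$ and $\phi=(g+M_H(\gamma))/d$.
2. Let $A$ index the $s$ largest values of $|\phi_j|$. Put $z_j=\mathrm{sign}(\phi_j)\mathbb 1\{j\in A\}$ and $t_j=\min(|\gamma_j|,2|\phi_j|)$.
3. Replace $\gamma$ by $\gamma^+$, where $\gamma_j^+=0$ for $j\notin A$ and
$$\gamma_j^+=t_jz_j+\frac{g_j+M_{H'}(\gamma-t_jz)_j}{\kappa d}\qquad\text{for }j\in A.$$

The estimator $\hat\beta$ is the final value of $\gamma$.

### F.2 Sampling errors

Define the seminorms $[a]_j=(d^{-1}\sum_l|\Sigma_{jl}|a_l^2)^{1/2}$. They satisfy
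$$|(\Sigma a)_j|\le\sqrt\kappa\,d\,[a]_j,\qquad \sum_j[a]_j^2\le\kappa\|a\|_2^2. \tag{16}$$

Each argument $a$ of $M_H$ or $M_{H'}$ is $2s$-sparse and independent of the batch in use. Since $\Sigma\preceq\kappa dI$, we have $\|\mathrm{sgn}_t(a)\|_\Sigma^2\le2\kappa kd^2$. The algorithm uses at most $2p^3$ such sign vectors. If $C_\kappa$ is large enough in terms of $\kappa$ and $\theta$, Lemma 2(i) shows that with probability at least $1-C/p$ all of them satisfy $\|(H-\Sigma)\,\mathrm{sgn}_t(a)\|_\infty\le\theta d$, and likewise for $H'$.

On this event, the $j$th coordinate of the integrand differs from $(\Sigma\,\mathrm{sgn}_t(a))_j$ by at most $\min\{2\theta d,|(\Sigma\,\mathrm{sgn}_t(a))_j|\}$. The second quantity is at most $d[a]_j^2/t^2$. Hence, for both $H$ and $H'$,
$$|M_H(a)_j-(\Sigma a)_j|\le d\int_0^\infty\min\big(2\theta,[a]_j^2/t^2\big)\,dt\le3\sqrt\theta\,d\,[a]_j. \tag{17}$$
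This is analogous to the bias bound for a trimmed mean (see Lugosi and Mendelson, 2021).

Next let $G=X_1^\top X_1/n_1$. By Lemma 2(iii), every $4s$-sparse unit vector $x$ satisfies
$$\big|\|x\|_G-\|x\|_\Sigma\big|\le2C_0\sqrt{dk\log p/n_1},\qquad \|x\|_\Sigma\le\sqrt{\kappa d}.$$
For large $C_\kappa$, every principal submatrix of $G-\Sigma$ of size at most $4s$ therefore has operator norm at most $\theta d$. Put $v=\beta-\gamma$ and $\xi=(g-\Sigma v)/d$. Using also Lemma 2(ii), with probability at least $1-C/p$ we have in every round
$$\|\xi_U\|_2\le\theta\|v\|_2+C\tau\sqrt{k/d}\qquad\text{for all }|U|\le2s. \tag{18}$$

### F.3 One round

Let $\varsigma^j$ be the vector with entries $\varsigma^j_l=\mathrm{sign}(\Sigma_{jl})$. Then $(\Sigma\varsigma^j)_j=d_j$ and $[\varsigma^j]_j\le\sqrt\kappa$. Put $q_j=[\beta-\beta_j\varsigma^j]_j$. By (2), $\sum_jq_j^2\le2\delta^2/d$. Define
$$\rho_j=|\xi_j|+q_j+\sqrt\theta\,[v]_j,\qquad \mathcal E=\frac{\sqrt k\,\tau+\delta}{\sqrt d}+\sqrt\theta\,\|v\|_2 .$$
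By (16) and (18), $\|\rho_{A\cup S}\|_2\lesssim\mathcal E$.

**Signs.** By (16), $(\Sigma\beta)_j=d_j\beta_j+O(dq_j)$. Also $[\gamma]_j\le\sqrt\kappa|\beta_j|+q_j+[v]_j$. Since $3\sqrt{\theta\kappa}\le1/2$, inequality (17) yields
$$\phi_j=c_j\beta_j+O(\rho_j)\qquad\text{for some }c_j\in[1/2,\,2\kappa]. \tag{19}$$
Let $f_j=\beta_j-|\beta_j|z_j$. If $j\in A$ and $f_j\ne0$, then $\phi_j\beta_j\le0$, so (19) gives $|f_j|\lesssim\rho_j$. Outside $A$ we have $f_j=\beta_j$. Since $|S\setminus A|\le|A\setminus S|$, the choice of $A$ gives
$$\|\phi_{S\setminus A}\|_2\le\|\phi_{A\setminus S}\|_2\lesssim\|\rho_{A\setminus S}\|_2 .$$
Applying (19) on $S\setminus A$, we conclude that $\|f\|_2\lesssim\mathcal E$. Consequently $\tilde\rho_j=\rho_j+|f_j|+[f]_j$ satisfies $\|\tilde\rho_A\|_2\lesssim\mathcal E$.

**Magnitudes.** Fix $j\in A$. By (19), $t_j\lesssim|\beta_j|+\rho_j$ and $2|\phi_j|\ge|\beta_j|-O(\rho_j)$. The second inequality and the definition of $t_j$ give $\big|t_j-|\beta_j|\big|\le|v_j|+O(\rho_j)$. Hence
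$$|\beta_j-t_jz_j|\le|v_j|+O(\tilde\rho_j). \tag{20}$$
For each $l$ with $\Sigma_{jl}\ne0$,
$$|\beta_j|(z_l-z_j\varsigma^j_l)=(|\beta_j|-|\beta_l|)z_l+(\beta_l-\beta_j\varsigma^j_l)-f_l+f_j\varsigma^j_l ,$$
and the first term on the right is no larger in absolute value than the second. Thus $|\beta_j|[z-z_j\varsigma^j]_j\lesssim\tilde\rho_j$. Since $[z-z_j\varsigma^j]_j\le2\sqrt\kappa$, we also get $t_j[z-z_j\varsigma^j]_j\lesssim\tilde\rho_j$. Setting $r^j=(\beta-\beta_j\varsigma^j)-t_j(z-z_j\varsigma^j)$, we obtain
$$\beta-t_jz=(\beta_j-t_jz_j)\varsigma^j+r^j,\qquad [r^j]_j\lesssim\tilde\rho_j. \tag{21}$$

By (20) and (21), $[\gamma-t_jz]_j\lesssim[v]_j+|v_j|+\tilde\rho_j$. Now (16), (17) and (21) give
$$g_j+M_{H'}(\gamma-t_jz)_j=d_j(\beta_j-t_jz_j)+d\cdot O(\tilde\rho_j+\sqrt\theta|v_j|).$$
Since $0\le1-d_j/(\kappa d)\le1-1/\kappa$, it follows from (20) that
$$|\gamma_j^+-\beta_j|\le(1-1/\kappa)|v_j|+O(\tilde\rho_j+\sqrt\theta|v_j|)\qquad(j\in A).$$
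For $j\notin A$ the error equals $|f_j|$. Therefore
$$\|\gamma^+-\beta\|_2\le(1-1/\kappa)\|v\|_2+O(\mathcal E).$$

### F.4 Completing the proof

Choose $\theta$ so small that the last inequality implies
$$\|\gamma^+-\beta\|_2\le\Big(1-\frac1{2\kappa}\Big)\|\gamma-\beta\|_2+O\Big(\frac{\sqrt k\,\tau+\delta}{\sqrt d}\Big).$$
Initially $\sqrt d\,\|\gamma-\beta\|_2\le\|\beta\|_D\le B+\delta$. Iterating $J$ times and squaring proves the theorem. ∎

## Appendix G. Proof of Proposition 1

Write $X=W/\sqrt2+w_0a^\top$, where the matrix $W$ and the vector $w_0$ are independent and standard Gaussian. Then
$$X^\top\epsilon/n=x_1g+x_2a,\qquad g=\frac{W^\top\epsilon}{\|\epsilon\|_2}\sim\mathcal N(0,I_p),\qquad x_1=\frac{\|\epsilon\|_2}{\sqrt2\,n},$$
for some scalar $x_2$. With probability tending to one, the following three statements hold.

1. $x_1\ge1/(2p)$.
2. $\|(G_n-\Sigma)v\|_2\le3\|v\|_\Sigma$ for all $v$. Indeed, the standard bounds on the singular values of a Gaussian matrix give $\|\Sigma^{-1/2}G_n\Sigma^{-1/2}-I\|_{op}\le3\sqrt{p/n}=3/\sqrt p$, and $\|\Sigma\|_{op}\le p$.
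3. There are absolute constants $c_0,\eta_0>0$ such that, whenever $|A^c|\le2\eta_0^2p$, the matrix with columns $g_A,a_A,\mathbf 1_A$ has smallest singular value at least $c_0\sqrt p$.

To see the third statement, note that the Gram matrix of $(g,a,\mathbf 1)$ divided by $p$ converges in probability to a positive definite matrix. By the Cauchy–Schwarz inequality, deleting the rows in $A^c$ changes it in operator norm by at most
$$\frac1p\sum_{j\in A^c}(g_j^2+2)\le\sqrt2\,\eta_0\Big(\frac1p\sum_{j=1}^p(g_j^2+2)^2\Big)^{1/2},$$
which is at most $C\eta_0$ with probability tending to one.

Fix $0<\eta<\min(\eta_0,c_0/12)$. Suppose that for some $\alpha_1,\alpha_2$ the error $v=\hat\beta-\beta^*$ satisfies $\|v\|_\Sigma\le\eta/\sqrt p$. Then $\|v\|_2^2\le2\eta^2/p$, so the set $A=\{j:\hat\beta_j>0\}$ has $|A^c|\le2\eta^2p$.

Put $\mu=\alpha_1+\alpha_2/p$. On $A$, the optimality conditions read
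$$x_1g+(x_2-a^\top v)a-\mu\mathbf 1=(\tfrac12+\alpha_2)v+(G_n-\Sigma)v .$$
Since $\alpha_2\le p\mu$, the right side has norm at most $4\eta(p^{-1/2}+\mu\sqrt p)$. The left side, restricted to $A$, has norm at least
$$c_0\sqrt p\,\max\Big(\frac1{2p},\mu\Big)\ge\frac{c_0}3\big(p^{-1/2}+\mu\sqrt p\big).$$
This contradicts the choice of $\eta$. Hence $\|v\|_\Sigma^2>\eta^2/p=\eta^2/\sqrt n$. ∎
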